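\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Q-Superlinear Convergence of Sequential Quadratic Programming
with Poor Hessian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Quadratic Programming (SQP) with an inaccurate Hessian approximation can be made locally convergent by interpolating its step with a feasibility step. The known rate of this iteration is linear. We show that a suitable choice of the scalar interpolation coefficient makes it Q-superlinear. The Hessian approximations are left unchanged, and no second derivatives or additional function evaluations are used. If the reduced Hessian has $p$ distinct eigenvalues relative to its approximation, every Q-order below $\min\{\varphi^{1/p},2^{1/(p+1)}\}$ is attained, where $\varphi$ is the golden ratio. A worst-case example with one curved constraint shows that no deterministic rule can guarantee a Q-order above $2^{1/(p+1)}$.
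\end{abstract}

\section{INTRODUCTION}

Sequential Quadratic Programming (SQP) solves a Nonlinear Programming (NLP) problem by minimizing quadratic models subject to linearized constraints. Its local speed depends on the matrix in the model. The exact Hessian of the Lagrangian gives quadratic convergence, and quasi-Newton updates can give superlinear convergence~\cite{BTW,NW}. In real-time applications one often prefers a prescribed structured matrix, such as the Gauss--Newton approximation or the identity. The full-step iteration is then in general linearly convergent at best, and it may diverge~\cite{MBD}.

Nguyen, Lazar and Butler~\cite{NLB} address divergence by interpolating the SQP step with a feasibility step. Their main theorem asserts local convergence for some constant interpolation coefficient, and the rate they report is linear. For the identity approximation, linear convergence was proven by Torrisi et al.~\cite{TGSM}, and Bai and Mei~\cite{BM} expressed the rate through the condition number of the reduced Hessian. Frey et al.~\cite{FKBD} improve the linear factor of SQP-type methods by Anderson acceleration. Goyens and Feppon~\cite{GF} relate such iterations to landing methods, whose quadratically convergent version essentially reproduces Newton-type SQP. Even an exact reduced Hessian does not ensure one-step superlinear convergence of full steps, as the examples of Byrd~\cite{Byrd} and Yuan~\cite{Yuan} show.

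In this paper we give a rule for the coefficient under which the iteration of~\cite{NLB} converges Q-superlinearly to a regular minimizer, for all Hessian approximations admitted in~\cite{NLB}. Let $p$ be the number of distinct eigenvalues of the reduced Hessian relative to its approximation, and let $\varphi=(1+\sqrt5)/2$. The rule attains every Q-order below $\sqrt2$ if $p=1$, every Q-order below $2^{1/3}$ if $p=2$, and the Q-order $\varphi^{1/p}$ if $p\ge3$. We also prove that no deterministic rule can guarantee more than $2^{1/(p+1)}$. Our order is therefore optimal for $p\le2$, and its logarithm is within a factor $1.45$ of optimal for all $p$. Convergence itself is proven under the smoothness assumed in~\cite{NLB}, without continuity of the approximations. The order requires Lipschitz second derivatives and the second-order sufficient condition.

The use of past gradients to estimate reciprocal eigenvalues comes from unconstrained optimization. We use the quotient of Barzilai and Borwein~\cite{BB}, applied to a combination of past steps in the spirit of Fletcher's Ritz step sizes~\cite{Fl}. The Barzilai--Borwein method is R-superlinear on two-dimensional quadratics~\cite{BB}, but fails to be superlinear on an open set of quadratics in every dimension from four on~\cite{LJH}. Gu~\cite{Gu1,Gu2} has recently obtained superlinear convergence results for unconstrained cyclic gradient methods. Our aim is a superlinear decrease at every step, under nonlinear constraints and a varying metric. The new device is to miss each reciprocal eigenvalue by a prescribed amount. This keeps the error components large enough to be measured, separates their sizes, and prevents the constraint violation from overtaking them.

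Section~\ref{s:not} fixes the notation and Section~\ref{s:basic} recalls the interpolated iteration. Section~\ref{s:method} gives the rule and proves its convergence and its order. Section~\ref{s:ex} constructs the worst-case example, and Section~\ref{s:con} concludes.

\section{NOTATION}\label{s:not}

Gradients are column vectors and $\|\cdot\|$ is the Euclidean or spectral norm. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, and $a_k\asymp b_k$ if also $b_k\lesssim a_k$. Unless stated otherwise, the constants here and in $O(\cdot)$ may depend on the problem, the parameters and the run, but not on the iteration counters. For $x_k\to x_*$ with $x_k\ne x_*$, the Q-order and the R-order are, respectively,
\[
\liminf_{k\to\infty}\frac{\log\|x_{k+1}-x_*\|}{\log\|x_k-x_*\|},
\qquad
\liminf_{k\to\infty}\big|\log\|x_k-x_*\|\big|^{1/k}.
\]
A Q-order greater than one implies $\|x_{k+1}-x_*\|=o(\|x_k-x_*\|)$.

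\section{THE INTERPOLATED SQP METHOD}\label{s:basic}

Let $F_1:\R^n\to\R$ and $F_2:\R^n\to\R^m$, with $d:=n-m\ge1$.

\begin{problem}[NLP]
Minimize $F_1(x)$ subject to $F_2(x)=0$.
\end{problem}

The Lagrangian is $\cL(x,\lambda)=F_1(x)+\lambda^TF_2(x)$. Where the Jacobian $J$ of $F_2$ has full row rank, define
\[
T=J^T(JJ^T)^{-1},\quad P=I-TJ,\quad \lambda=-T^T\nabla F_1,\quad
\rho=\|P\nabla F_1\|+\|F_2\|.
\]
Since $\nabla_x\cL(x,\lambda(x))=P\nabla F_1$, the zeros of $\rho$ are the Karush--Kuhn--Tucker (KKT) points. A subscript $k$ denotes evaluation at $x_k$, and $F_{2|k}=F_2(x_k)$. The symmetric Hessian approximations $B_k$ satisfy the same bounds as in~\cite{NLB}.

\begin{assumption}\label{a:B}
There are $\beta_1,\beta_2>0$ such that $\|B_k\|\le\beta_2$ and $v^TB_kv\ge\beta_1\|v\|^2$ for all $k$ and all $v\in\ker J_k$.
\end{assumption}

Let the columns of $Z_k$ be an orthonormal basis of $\ker J_k$, and put
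\begin{equation}\label{e:W}
W_k=Z_k(Z_k^TB_kZ_k)^{-1}Z_k^T=P_k(P_kB_kP_k+I-P_k)^{-1}P_k,
\qquad G_k=W_k\nabla F_1(x_k).
\end{equation}
The interpolated iteration of~\cite{NLB} is
\begin{equation}\label{e:it}
x_{k+1}=x_k+s_k,\qquad s_k=-\alpha_kG_k-T_kF_{2|k},
\end{equation}
with a constant $\alpha_k\in(0,1)$. We let $\alpha_k$ vary. We do not require $\alpha_k<1$, which for bounded coefficients is only a normalization because \eqref{e:it} depends on $B_k/\alpha_k$ alone.

Put $\gamma_k=(G_k^TB_kG_k)^{1/2}=(\nabla F_1(x_k)^TG_k)^{1/2}$. The numbers $\gamma_k$, $\|G_k\|$ and $\|P_k\nabla F_1(x_k)\|$ are uniformly comparable. Since $J_ks_k=-F_{2|k}$, a Lipschitz Jacobian gives
\begin{equation}\label{e:feas}
\|F_{2|k+1}\|\le C\|s_k\|^2 .
\end{equation}

\begin{assumption}\label{a:min}
The functions $F_1,F_2$ have Lipschitz first derivatives near $x_*$, the matrix $J(x_*)$ has full row rank, and $x_*$ is a local minimizer and an isolated KKT point.
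\end{assumption}

The theorem in~\cite{NLB} is stated for any KKT point, but some such restriction is needed. Every KKT point is fixed by \eqref{e:it}, so isolation is necessary. For $F_1=-x_{[1]}^2$, $F_2=x_{[2]}$ and $B_k=I$, the first coordinate is multiplied by $1+2\alpha_k$, so the origin repels the iterates. Moreover, a constant coefficient cannot give more than linear convergence in general. For $F_1=x_{[1]}^2+2x_{[2]}^2$, $F_2=x_{[3]}$ and $B_k=I$, the factors $1-2\alpha$ and $1-4\alpha$ cannot both vanish.

\section{PROPOSED METHOD}\label{s:method}

The rule has a default coefficient $\alpha\in(0,1)$ and two exponents with
\begin{equation}\label{e:par}
1<\mu\le\omega\le\varphi,\qquad \mu\omega<2 .
\end{equation}
It stores the steps $s_j$ and the differences $y_j=\nabla_x\cL(x_{j+1},\lambda_j)-\nabla_x\cL(x_j,\lambda_j)$. It stops if $\rho_k=0$. Otherwise, step $k$ is either \emph{plain} or \emph{tuned}.

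Let $h$ be the most recent tuned step before $k$, and $h'$ the $d$-th most recent one. We read $\delta_h=1$ if $h$ does not exist, and $\rho_{h'}=\rho_0$ if $h'$ does not exist. With $\psi(t)=t^\omega\log(1/t)$, define
\begin{equation}\label{e:delta}
\delta_k=\max\big\{\psi(\rho_k),\ \min\{\delta_h,\rho_k\}^\mu\big\},\qquad
\varepsilon_k=\delta_k/\rho_k,\qquad \nu_k=\rho_k^{\omega-1}.
\end{equation}
Three tests are made in turn.
\begin{itemize}
\item[(T1)] $\rho_k\le\frac12\min\{1,\rho_{h'}\}$ and $\|F_{2|k}\|\le\rho_k^\omega$.
\item[(T2)] There are $a\in\R$ and $c\in\R^k$ such that $u=\sum_{j<k}c_js_j$ and $y=\sum_{j<k}c_jy_j$ satisfy $y^TG_k=\gamma_k$ and
\begin{equation}\label{e:test}
y^TW_ky+\nu_k^{-1}\|u-aW_ky\|^2+\nu_k^{-2}\sum_{j<k}(k-j)^2\rho_j^4c_j^2<d+1 .
\end{equation}
Any such pair $(a,c)$ may be selected.
\item[(T3)] The number
\begin{equation}\label{e:alpha}
\hat\alpha_k=(1-\varepsilon_k)\,\frac{u^Ty}{y^TW_ky}
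\end{equation}
lies in $(0,\rho_k^{-1/2})$.
\end{itemize}
If all three hold, the step is tuned and $\alpha_k=\hat\alpha_k$. Otherwise it is plain and $\alpha_k=\alpha$. Note that (T1) gives $\gamma_k>0$. The Cauchy--Schwarz inequality and $y^TG_k=\gamma_k$ then give $y^TW_ky\ge1$.

Test (T2) looks for an approximate eigenvector that carries a fixed fraction of $G_k$. The factor $1-\varepsilon_k$ reduces that component to the size $\delta_k$ instead of removing it.

We first prove local convergence, using the classical exact penalty function~\cite{NW}.

\begin{theorem}\label{t:conv}
Under Assumptions~\ref{a:B} and~\ref{a:min} there are $\bar\alpha\in(0,1)$ and $r>0$ such that, if $\alpha\le\bar\alpha$ and $\|x_0-x_*\|<r$, the method stops at $x_*$ or converges to it. By decreasing $r$, all iterates can be confined to any given neighborhood of $x_*$. The same holds for the constant choice $\alpha_k=\alpha$.
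\end{theorem}

\begin{proof}
The constants in this proof do not depend on the run. Let $\Psi=F_1-F_1(x_*)+K\|F_2\|$. The minimizer $x_*$ is strict, since a nearby feasible point with the same value would be a local minimizer and hence a KKT point. By the rank condition, every $x$ near $x_*$ is within $O(\|F_2(x)\|)$ of a feasible point. So, for large $K$ and a small closed ball $\cD$ about $x_*$, both $\Psi$ and $\rho$ are positive on $\cD\setminus\{x_*\}$. We also take $K\ge2+\max_{\cD}\|\lambda\|$.

We have $\nabla F_1(x_k)^Ts_k=-\alpha_k\gamma_k^2+\lambda_k^TF_{2|k}$. By \eqref{e:feas}, a plain step within $\cD$ satisfies
\begin{equation}\label{e:desc}
\Psi_{k+1}-\Psi_k\le-\alpha\gamma_k^2-2\|F_{2|k}\|+C(\alpha^2\gamma_k^2+\|F_{2|k}\|^2)
\le-\tfrac{\alpha}{2}\gamma_k^2-\|F_{2|k}\|,
\end{equation}
provided that $\bar\alpha$ and $\cD$ are small.

By (T3), every step from $\cD$ has length at most $C\rho_k^{1/2}$. By (T1), the $t$-th tuned step has $\rho_k\le2^{-\lceil t/d\rceil}\rho_0$. Hence the tuned steps within $\cD$ increase $\Psi$ by at most $C'\rho_0^{1/2}$ in total. Choose an open ball $\cD'\subset\cD$ about $x_*$ such that every step from $\cD'$ ends in $\cD$. If $r$ is small, then $x_0\in\cD'$ and
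\[
\Psi_0+C'\rho_0^{1/2}<\min_{\cD\setminus\cD'}\Psi .
\]
By induction, all iterates lie in $\cD'$. Summing \eqref{e:desc} shows that $\rho_k\to0$ along the plain steps, and (T1) shows the same along the tuned steps. Thus $x_k\to x_*$. The ball $\cD'$ can be taken arbitrarily small, and the argument also applies when no step is tuned.
\end{proof}

We now turn to the order of convergence. Let $\lambda_*=\lambda(x_*)$, $H=\nabla^2_{xx}\cL(x_*,\lambda_*)$ and $\cN=\ker J(x_*)$. The last condition below is the remaining assumption on $B_k$ in~\cite{NLB}.

\begin{assumption}\label{a:sosc}
The functions $F_1,F_2$ have Lipschitz second derivatives near $x_*$, the matrix $H$ is positive definite on $\cN$, and $\|B_{k+1}-B_k\|\le\beta_3\|s_k\|$ for some $\beta_3$ and all $k$.
\end{assumption}

The KKT matrix at $(x_*,\lambda_*)$ is then nonsingular, so $\rho(x)$ and $\|x-x_*\|$ are comparable near $x_*$. In the next three propositions, Assumptions~\ref{a:B}, \ref{a:min} and~\ref{a:sosc} hold, $\alpha\le\min\{\bar\alpha,\beta_1/(2\|H\|)\}$, the radius $r$ is sufficiently small, and the run does not stop.

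\begin{proposition}\label{p:basic}
(a) Whenever (T1) and (T2) hold, so does (T3), and
$y=Hu+O(\nu_k)$, $a\asymp\|u\|\asymp1$. Along the run, $\alpha_k\asymp1$ and $y_k=Hs_k+O(\rho_k^2)$.

(b) There is $\theta\in(0,1)$ such that $\rho_l\lesssim\theta^{l-k}\rho_k$ whenever $l>k$ and the steps $k+1,\dots,l-1$ are plain. Moreover, $\sum_{l\ge k}\rho_l\lesssim\rho_k$.
\end{proposition}

\begin{proof}
(a) Here the constants are uniform over all runs and all $k$. Test (T1) implies $\rho_k\le\rho_0$, so $\nu_k$ and $\varepsilon_k$ are as small as we wish if $r$ is small. Suppose that $\alpha_j\le M$ for all $j<k$. Taylor's formula gives $\|y_j-Hs_j\|\le C_M\rho_j^2$. By \eqref{e:test} and the Cauchy--Schwarz inequality,
\[
\|y-Hu\|\le C_M\sum_{j<k}|c_j|\rho_j^2\le C_M'\nu_k\le\nu_k^{1/2}
\]
for small $r$. The remaining constants do not depend on $M$.

The vector $w=W_ky$ lies in $\ker J_k$, and $w^TB_kw=y^Tw\in[1,d+1]$. Hence $\|w\|\asymp1$ and $w^THw\asymp1$. From $u=aw+O(\nu_k^{1/2})$ we obtain
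\[
y^Tw=a\,w^THw+O(\nu_k^{1/2}).
\]
Thus $a\asymp\|u\|\asymp1$, the vector $y$ is bounded, and $u^Ty/y^Tw=a+O(\nu_k^{1/2})$. So $\hat\alpha_k$ lies in a compact subinterval of $(0,\infty)$ that is independent of $M$. Choose $M\ge1$ above this interval and then choose $r$. This closes the induction and gives (T3).

(b) Write
\[
\Psi(x)=\cL(x,\lambda_*)-\cL(x_*,\lambda_*)+K\|F_2(x)\|-\lambda_*^TF_2(x).
\]
The component of $x-x_*$ orthogonal to $\cN$ is $O(\|F_2(x)\|+\|x-x_*\|^2)$. A second-order expansion therefore shows that $\Psi$ is comparable to $\rho^2+\|F_2\|$ near $x_*$. By \eqref{e:desc}, a plain step multiplies $\Psi$ by at most some $\theta^2<1$. By (a) and \eqref{e:feas}, every step gives $\Psi_{k+1}\lesssim\rho_k^2$. This proves the first claim.

Applying it at most $d$ times shows that the first $d$ tuned steps after $k$ have residual $O(\rho_k)$. By (T1), the residuals of all tuned steps after $k$ sum to $O(\rho_k)$. The first claim bounds the sum over each stretch of plain steps by a constant times the residual that precedes it.
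\end{proof}

In particular, $\rho_l\lesssim\rho_k$ uniformly in $l\ge k$. Also, $B_k$ has a limit $B_*$ and $B_k=B_*+O(\rho_k)$. Let $Z$ be an orthonormal basis of $\cN$. By \eqref{e:W}, $W_k=W+O(\rho_k)$ with $W=Z(Z^TB_*Z)^{-1}Z^T$. We denote by
\begin{equation}\label{e:p}
\sigma_1,\dots,\sigma_p\quad\text{the distinct eigenvalues of }(Z^TB_*Z)^{-1}Z^THZ .
\end{equation}
They are positive, $p\le d$, and $1-\alpha\sigma_i\in[\frac12,1)$.

Put $A=WH$. This matrix maps $\R^n$ onto $\cN$. On $\cN$ it is invertible and self-adjoint for $\langle v,v'\rangle_*=v^TB_*v'$. It is therefore diagonalizable, with spectral projectors $\Pi_1,\dots,\Pi_p$ for the $\sigma_i$ and $\Pi_0$ for $\sigma_0=0$. Their ranges are mutually $H$-orthogonal, because $HA$ is symmetric. For $v$ in the range of $\Pi_i$, $i\ge1$, and $v'\in\cN$, we have $v^THv'=\sigma_i\langle v,v'\rangle_*$.

Let $g_k=A(x_k-x_*)\in\cN$ and $\eta_k=\rho_k^2+\|F_{2|k}\|$. Since $G_k=W_k\nabla_x\cL(x_k,\lambda_*)=g_k+O(\rho_k^2)$, equations \eqref{e:it} and \eqref{e:feas} give
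\begin{gather}
s_k=-\alpha_kg_k+O(\eta_k),\qquad g_{k+1}=(I-\alpha_kA)g_k+O(\eta_k),\label{e:rec}\\
\rho_k\asymp\|g_k\|+\|F_{2|k}\|,\qquad \eta_l\lesssim\rho_k^2\quad(l>k).\label{e:eta}
\end{gather}
Consequently, as long as $l-k\ge0$ stays bounded,
\begin{equation}\label{e:pers}
\Pi_ig_l=\chi\,\Pi_ig_k+O(\eta_k),\qquad \chi=\prod_{t=k}^{l-1}(1-\alpha_t\sigma_i).
\end{equation}

\begin{proposition}\label{p:tuned}
Every sufficiently late tuned step $k$ has an \emph{index} $i=i(k)\in\{1,\dots,p\}$ such that
\[
\|\Pi_ig_k\|\asymp\rho_k,\qquad \|\Pi_ig_{k+1}\|\asymp\delta_k,\qquad
|1-\alpha_k\sigma_l|\asymp1\quad(l\ne i).
\]
\end{proposition}

\begin{proof}
By \eqref{e:test} and Proposition~\ref{p:basic}, $(1-a\sigma_l)\Pi_lu=O(\nu_k^{1/2})$ for $l=0,\dots,p$. Since $\|u\|\asymp1$, one factor $1-a\sigma_i$ with $i\ge1$ is $o(1)$. The other factors are then bounded away from zero. Hence $u=v+\xi$ with $v=\Pi_iu$ and $\xi=O(\nu_k^{1/2})$. By $H$-orthogonality the terms linear in $\xi$ vanish, and
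\[
u^Ty=v^THv+O(\nu_k),\qquad y^TW_ky=\sigma_iv^THv+O(\nu_k).
\]
Now $v^THv\asymp1$, $\varepsilon_k\to0$ and $\varepsilon_k\ge\nu_k\log(1/\rho_k)$. So \eqref{e:alpha} gives
\[
1-\alpha_k\sigma_i=(1+o(1))\varepsilon_k ,
\]
which implies the third claim. By (T1),
\[
\rho_k\asymp\gamma_k=y^TG_k=v^TH\Pi_ig_k+o(\rho_k),
\]
which gives the first. The second follows from \eqref{e:rec}, because $\eta_k\lesssim\rho_k^\omega=o(\delta_k)$.
\end{proof}

Thus $|\chi|\asymp1$ in \eqref{e:pers} if none of the steps $k,\dots,l-1$ has index $i$. The next proposition tells us when (T2) succeeds.

\begin{proposition}\label{p:cert}
Fix a nonempty set $S\subseteq\{1,\dots,p\}$. Consider pairs $(j,k)$ tending to infinity, with $k-j\ge|S|$ and $k-j$ bounded. Suppose that the second inequality of (T1) holds at $j$ and at $k$. Suppose also that $\|\Pi_ig_k\|_*$ is maximized by some $i\in S$, and that
\[
\rho_j^\omega=o(\rho_k),\qquad \|\Pi_ig_j\|\gtrsim\rho_j,\qquad
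\|\Pi_lg_j\|\lesssim\rho_j^\omega\quad(l\notin S).
\]
Then (T2) holds at $k$ for all sufficiently late pairs.
\end{proposition}

\begin{proof}
For $0\le t<|S|$, relations \eqref{e:rec} and \eqref{e:eta} give
\[
s_{j+t}=q_t(A)g_j+O(\rho_j^\omega),\qquad
q_t(z)=-\alpha_{j+t}\prod_{0\le t'<t}(1-\alpha_{j+t'}z).
\]
Since the coefficients $\alpha_l$ are bounded above and away from zero, the $q_t$ form a uniformly well-conditioned basis of the polynomials of degree less than $|S|$. Expand in this basis the polynomial that equals $1$ at $\sigma_i$ and $0$ at the other $\sigma_l$, $l\in S$. Let $v=\pm\Pi_ig_j/\|\Pi_ig_j\|_*$. We obtain coefficients of size $O(1/\rho_j)$, supported on $j,\dots,j+|S|-1$, whose combinations satisfy
\[
\hat u=v+O(\rho_j^{\omega-1}),\qquad \hat y=H\hat u+O(\rho_j).
\]

By \eqref{e:pers}, $\Pi_ig_k$ is within $o(\rho_k)$ of a multiple of $v$. Also $\gamma_k=(1+o(1))\|g_k\|_*\asymp\rho_k$. With the appropriate sign of $v$, the maximality of $i$ gives
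\[
\hat y^TG_k=\sigma_i\langle v,g_k\rangle_*+o(\rho_k)\ge(\sigma_i/\sqrt p-o(1))\gamma_k,
\qquad \hat y^TW_k\hat y=\sigma_i^2+o(1).
\]
Rescale the coefficients by the bounded factor $\gamma_k/\hat y^TG_k$ and take $a=1/\sigma_i$. The three terms of \eqref{e:test} are then at most
\[
p+o(1),\qquad O(\rho_j^{2(\omega-1)}/\nu_k),\qquad O(\rho_j^2/\nu_k^2).
\]
By hypothesis, $\rho_j^{\omega(\omega-1)}=o(\nu_k)$. The second term tends to zero because $\omega<2$. The third does so because $\omega(\omega-1)\le1$, which is the condition $\omega\le\varphi$. As $p\le d$, inequality \eqref{e:test} follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:B}, \ref{a:min} and~\ref{a:sosc} hold, and let $\mu,\omega$ satisfy \eqref{e:par}. For every sufficiently small $\alpha>0$ there is $r>0$ such that every run with $\|x_0-x_*\|<r$ stops at $x_*$ or converges to it. In the latter case, with $p$ as in \eqref{e:p}:
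\begin{itemize}
\item[(i)] the R-order is at least $\min\{\mu,\omega^{1/p}\}$;
\item[(ii)] if $\mu^p\le\omega$, the Q-order is at least $\mu$, that is,
\[
\|x_{k+1}-x_*\|\le\|x_k-x_*\|^{\mu-o(1)} .
\]
\end{itemize}
If $F_2$ is affine, the condition $\mu\omega<2$ may be omitted.
\end{theorem}

\begin{proof}
Convergence is Theorem~\ref{t:conv}. We begin with an observation on plain steps. Suppose that $\|F_{2|j}\|=o(\rho_j)$, that $k-j\ge1$ is bounded, and that the steps $j,\dots,k-1$ are plain. Then \eqref{e:eta} and \eqref{e:pers} give
\begin{equation}\label{e:plain}
\rho_k\asymp\|g_k\|\asymp\rho_j,\qquad \|F_{2|k}\|\lesssim\rho_k^2 .
\end{equation}
Moreover, the largest component of $g_k$ already has size comparable to $\rho_j$ in $g_j$. Proposition~\ref{p:cert} with $S=\{1,\dots,p\}$ yields the following.
\begin{itemize}
\item[(P)] If $j$ is large, $\|F_{2|j}\|\le\rho_j^\omega$, and the steps $j,\dots,j+p-1$ are plain, then step $j+p$ is tuned provided that the first inequality of (T1) holds there.
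\end{itemize}

\emph{Case 1: finitely many steps are tuned.} The first inequality of (T1) holds for all large $k$. By (P), all large $j$ satisfy $\rho_j^\omega<\|F_{2|j}\|\lesssim\rho_{j-1}^2$. The Q-order, and hence the R-order, is at least $2/\omega>\mu$. For affine $F_2$ this case cannot occur, because $F_{2|j}=0$ for $j\ge1$.

\emph{Case 2: infinitely many steps are tuned.} We proceed in four stages, and consider only sufficiently late steps.

\emph{1) The gaps between tuned steps are bounded.} Let $h$ be tuned. By Proposition~\ref{p:basic}(b), there is a fixed $L\ge p+2$ such that the first inequality of (T1) holds at $h+L$ if the steps $h+1,\dots,h+L-1$ are plain. Suppose that they are. We have $\rho_{h+1}\gtrsim\delta_h$ and $\|F_{2|h+1}\|\lesssim\rho_h^2=o(\delta_h)$, so \eqref{e:plain} applies from $h+1$. Then (P), with $j=h+L-p$, shows that step $h+L$ is tuned.

\emph{2) Every index that is used returns.} Let $h^+$ be the next tuned step with the same index $i$ as $h$. Whenever $h^+$ exists and $h^+-h$ is bounded, Proposition~\ref{p:tuned} and \eqref{e:pers}, started at $h+1$, give
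\begin{equation}\label{e:track}
\|\Pi_ig_l\|\asymp\delta_h\quad(h<l\le h^+),\qquad \rho_{h^+}\asymp\delta_h .
\end{equation}
Among $p+1$ consecutive tuned steps, two have the same index. Also $\delta_h\le\rho_h^{\mu'}$ for any fixed $\mu'\in(1,\mu)$. Hence $\rho_{k+(p+1)L}\lesssim\rho_k^{\mu'}$. Iterating, we find a fixed $L_1$ with $\rho_{k+L_1}\le\rho_k^2$. By \eqref{e:pers},
\begin{equation}\label{e:hidden}
\|\Pi_ig_k\|\lesssim\eta_k\quad\text{if none of the steps $k,\dots,k+L_1-1$ has index $i$.}
\end{equation}
For $k=h+1$ and $i=i(h)$ this bound is false, since $\eta_{h+1}=o(\delta_h)$. So $h^+$ exists, $h^+\le h+L_1$, and \eqref{e:track} holds for every late tuned step.

\emph{3) All late steps are tuned.} Let $S$ be the set of indices used infinitely often. Given a large $k$, let $h_i$ be the last step before $k$ with index $i\in S$, and put
\[
j=j(k)=\min_{i\in S}h_i .
\]
Then $|S|\le k-j\le L_1$. If $h<\tilde h$ are consecutive tuned steps, then $\psi(\rho_{\tilde h})\lesssim\psi(\rho_h)\le\delta_h$, and \eqref{e:delta} gives $\delta_{\tilde h}\lesssim\delta_h$. The same then holds for tuned steps $h\le\tilde h$ at bounded distance. Using \eqref{e:track}, \eqref{e:hidden} and $\eta_k\lesssim\rho_j^2=o(\delta_j)$, we obtain
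\begin{equation}\label{e:level}
\rho_k\asymp\delta_j,\qquad \|\Pi_lg_k\|=o(\rho_k)\quad(l\notin S).
\end{equation}
We now check the tests at $k$.

Let $h$ be the tuned step preceding $j$. It is none of the $h_i$, so $h^+\le k-1$ and $\delta_h\asymp\rho_{h^+}\gtrsim\rho_{k-1}$. Also $\rho_j\gtrsim\rho_{k-1}$. By \eqref{e:delta} and \eqref{e:level}, $\rho_k\gtrsim\rho_{k-1}^\mu$. Since $\mu\omega<2$,
\[
\|F_{2|k}\|\lesssim\rho_{k-1}^2\lesssim\rho_k^{2/\mu}=o(\rho_k^\omega).
\]
This gives the second inequality of (T1), which is trivial for affine $F_2$.

Next, let $h''$ be the $p$-th most recent tuned step. We claim that
\begin{equation}\label{e:back}
\rho_k\lesssim\delta_{h''} .
\end{equation}
If $h''\le j$, this follows from \eqref{e:level}. Otherwise the last $p$ tuned steps avoid the index $i(j)$, so they contain a pair $h,h^+$. Then $\rho_k\lesssim\rho_{h^+}\asymp\delta_h\lesssim\delta_{h''}$. This proves \eqref{e:back}. Since $\delta_{h''}=o(\rho_{h''})$ and $h'\le h''$, the first inequality of (T1) follows.

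For (T2), let $i$ maximize $\|\Pi_ig_k\|_*$. By \eqref{e:level}, $i\in S$ and $\delta_{h_i}\asymp\delta_j$. We claim that $\|\Pi_ig_j\|\gtrsim\rho_j$. If $h_i=j$, this is Proposition~\ref{p:tuned}. If $h_i>j$, the second entry of the maximum defining $\delta_{h_i}$ is $O(\delta_j^\mu)=o(\delta_{h_i})$. Thus
\[
\psi(\rho_{h_i})=\delta_{h_i}\asymp\delta_j\ge\psi(\rho_j),
\]
so $\|\Pi_ig_{h_i}\|\asymp\rho_{h_i}\gtrsim\rho_j$. The claim follows from \eqref{e:pers}, because $\eta_j\lesssim\rho_j^\omega$ by (T1) at $j$. Furthermore, $\rho_j^\omega=o(\delta_j)=o(\rho_k)$, and \eqref{e:hidden} gives $\|\Pi_lg_j\|\lesssim\rho_j^\omega$ for $l\notin S$. Proposition~\ref{p:cert} gives (T2). Hence step $k$ is tuned.

\emph{4) The order.} Proposition~\ref{p:tuned} and \eqref{e:back} now give $\delta_{k-1}\lesssim\rho_k\lesssim\delta_{k-p}$. For $\ell_k=\log(1/\delta_k)$, definition \eqref{e:delta} yields
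\begin{equation}\label{e:ell}
\min\{(\omega-o(1))\ell_{k-p},\ \mu\ell_{k-1}\}\le\ell_k\le\mu\ell_{k-1}+O(1).
\end{equation}
By induction, $\ell_k\gtrsim\tau^k$ whenever $1<\tau<\min\{\mu,\omega^{1/p}\}$. This proves (i).

Let $\mu^p\le\omega$. The upper bound in \eqref{e:ell} gives $\ell_{k-p}\ge\mu^{1-p}\ell_{k-1}-O(1)$. The lower bound then gives $\ell_k/\ell_{k-1}\to\mu$, and in particular $\delta_k=o(\delta_{k-1})$. The index $i=i(k)$ satisfies $\delta_{h_i}\asymp\rho_k\asymp\delta_{j(k)}$, which now forces $h_i=j(k)$. Therefore $j(k+1)\ge j(k)+1$, and
\[
\rho_{k+1}\asymp\delta_{j(k+1)}\le\delta_{j(k)+1}=\rho_k^{\mu+o(1)} .
\]
Since $\rho_k\asymp\|x_k-x_*\|$, this proves (ii).
\end{proof}

Taking $\omega=\mu^p$ gives every Q-order $\mu>1$ with $\mu^p\le\varphi$ and $\mu^{p+1}<2$. These are the orders stated in the introduction. For affine constraints, $\varphi^{1/p}$ is attained for every $p$.

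It is not necessary to know $p$. The choice $\omega=\varphi$, $\mu=\varphi^{1/\max\{d,3\}}$ always gives Q-order at least $\mu$. The choice $\omega=\varphi$, $\mu=6/5$ always gives R-order at least $\min\{6/5,\varphi^{1/p}\}$. If $Z^T(H-B_*)Z$ has rank $q$, then $p\le q+1$, whatever the dimension and the size of the error.

\begin{remark}
Test (T2) is a problem in one variable. The left side of \eqref{e:test} is $c^TM(a)c$, where $M(a)$ is positive definite and quadratic in $a$. The constraint is $b^Tc=\gamma_k$ with $b_j=y_j^TG_k$. So (T2) holds if and only if $(d+1)\,b^TM(a)^{-1}b>\gamma_k^2$ for some $a$. After multiplication by $\det M(a)$, this asks whether a polynomial takes a positive value. The vectors $W_ky_j$ are obtained from the factorization that gives $G_k$. The rule needs no new evaluations, but we do not claim that its linear algebra is cheaper than a quasi-Newton update.
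\end{remark}

\begin{remark}\label{r:hess}
Suppose that $H_k=\nabla^2_{xx}\cL(x_k,\lambda_k)$ may be used to choose $\alpha_k$. In (T2), let $u$ range over $\R^n$, put $y=H_ku$, and delete the last term of \eqref{e:test}. The proof of Proposition~\ref{p:basic}(a), with $H_k$ in place of $H$, gives $a\asymp\|u\|\asymp1$ and hence $y=Hu+O(\rho_k)$. Proposition~\ref{p:cert} holds with $\hat u=\Pi_ig_k/\|\Pi_ig_k\|_*$. All other arguments use only $\omega<2$ in place of $\omega\le\varphi$. This variant therefore attains every Q-order below $2^{1/(p+1)}$, for every $p$.
\end{remark}

\section{WORST-CASE EXAMPLE}\label{s:ex}

The example below shows that the restriction $\mu^{p+1}<2$ cannot be removed. The objective is built while the rule runs, following the resisting-oracle principle of Nemirovski and Yudin~\cite{NY}.

\begin{theorem}\label{t:lower}
Let $p\ge1$, $n=3p+1$, $m=1$ and $B_k=I$. Consider any deterministic rule that chooses $\alpha_k\in\R$ in \eqref{e:it} from $x_0,\dots,x_k$ and the values and first two derivatives of $F_1,F_2$ at these points. There is a problem satisfying Assumptions~\ref{a:min} and~\ref{a:sosc}, with $p$ eigenvalues in \eqref{e:p}, and there are starting points tending to $x_*$, with the following property. Each of these runs never reaches $x_*$, and either does not converge to it or has Q-order at most $2^{1/(p+1)}$.
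\end{theorem}

\begin{proof}
Write $x=(t_1,\dots,t_p,z_1,\dots,z_p,w)$ with $t_i,w\in\R$ and $z_i\in\R^2$. With $\sigma_i=i+1$, we start from
\[
F_1(x)=\frac12\sum_{i=1}^p\sigma_i(t_i^2+\|z_i\|^2)+w\sum_{i=1}^pt_i,
\qquad F_2(x)=w+\|x\|^2 .
\]
Here $x_*=0$, $\lambda_*=0$, and the reduced Hessian has the eigenvalues $\sigma_i$.

\emph{1) The perturbations.} Fix a smooth function $\zeta$ that equals $1$ near the origin and is supported in the open unit ball. Whenever a new point $x$ with $z_1\ne0$ is visited, and before the rule sees its data, add to $F_1$ the function
\[
\xi\mapsto\zeta\big((\xi-x)/R\big)\,b^T(\xi-x),\qquad 0<R\le\|x\|/4 .
\]
Call $x$ \emph{deep} if $\|x\|\le\|x'\|/4$ for all previously visited $x'$. At a deep point take $R=\|x\|/4$. Let the $z_i$-block $b_i$ of $b$ be orthogonal to $z_i$ with $\|b_i\|=\|x\|^2$, and let the other entries of $b$ vanish. The support is disjoint from all earlier supports.

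At any other point choose $R$ so that the support contains no earlier point. Choose $b$ so that $\nabla_{z_1}F_1(x)$ is not a multiple of $z_1$ after the addition, and so that the added function has $C^3$ norm at most $2^{-N}$, where $N$ counts the visited points.

The functions added at deep points have disjoint supports, and their derivatives of order $l\le3$ are $O(\|x\|^{3-l})$. So the whole series converges in $C^2$, and its sum has a Lipschitz Hessian. The data at the origin and at previously visited points never change. The limit problem therefore satisfies the assumptions and is consistent with everything the rule has seen.

The condition $z_1\ne0$ is preserved. It implies $\|J\|^2=1+4F_2>0$, so the step is defined. The next value of $z_1$ is a multiple of $z_1$ minus $\alpha_k\nabla_{z_1}F_1$, which is nonzero if $\alpha_k\ne0$. If $\alpha_k=0$, it equals $(1+2F_2)z_1/(1+4F_2)\ne0$.

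\emph{2) The schedule.} Fix starting points that tend to $0$ and have $z_1\ne0$. We advance their runs in stages, returning to each run infinitely often. Put $E_k=\|x_k\|$. In stage number $s$, let $\mu=2^{1/(p+1)}+1/s$, and continue the current run until it makes a step with $E_k>1/2$ or $E_{k+1}>E_k^\mu$. The theorem follows if every stage ends.

\emph{3) Every stage ends.} Suppose that one does not. Then $E_k\to0$ and $E_{k+1}\le E_k^\mu$ for large $k$, with $\mu^{p+1}>2$. All late iterates are deep, and \eqref{e:it} reads
\begin{equation}\label{e:tz}
t_{k+1,i}=q_{k,i}t_{k,i}-\alpha_kw_k,\qquad
\|z_{k+1,i}\|^2=q_{k,i}^2\|z_{k,i}\|^2+\alpha_k^2E_k^4,
\end{equation}
where
\[
q_{k,i}=1-\alpha_k(\sigma_i+2\lambda_k)-2F_{2|k}/\|J_k\|^2 .
\]
Since $F_{2|k}=\|s_{k-1}\|^2$, we also have $w_k=(1+o(1))E_{k-1}^2$.

As $\lambda_k\to0$ and $F_{2|k}\to0$, there is $c_0>0$ such that, for large $k$, at most one $i$ has $|q_{k,i}|<c_0$. We call this $i$ the index of step $k$. Steps with an index have $\alpha_k\asymp1$, and all steps have $|\alpha_k|\lesssim1+|q_{k,i}|$.

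Infinitely many steps have an index, since otherwise $\|z_{k,1}\|$ would decay at most linearly. Suppose that step $k-1$ has an index and step $k$ has none. Then \eqref{e:tz} gives, for all $i$,
\[
w_k\lesssim\|z_{k,i}\|\lesssim E_{k+1},\qquad |t_{k,i}|\lesssim E_{k+1}+w_k .
\]
This implies $E_k\lesssim E_{k+1}$, which is false for large $k$. So all late steps have an index, and $\|z_{k+1,i}\|\gtrsim E_k^2$ for all $i$.

If some $i$ were missing among the indices of the steps $k+1,\dots,k+p$, we would get $E_{k+p+1}\gtrsim E_k^2$. For large $k$ this contradicts $\mu^{p+1}>2$. Hence the indices eventually run cyclically through all $p$ values.

Let step $k$ have index $i$. Solving \eqref{e:tz} backwards from $k+p$ gives
\[
|t_{k+1,i}|\lesssim E_{k+p}+E_k^2=o(E_{k-1}^2).
\]
The term $\alpha_kw_k\asymp E_{k-1}^2$ must therefore be cancelled by $q_{k,i}t_{k,i}$, which requires $|q_{k,i}|\gtrsim E_{k-1}^2/E_k$. The second equation in \eqref{e:tz} now gives
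\[
\frac{\|z_{k+p,i}\|}{E_{k+p}}\gtrsim\frac{E_{k-1}^2}{E_{k+p}}\cdot\frac{\|z_{k,i}\|}{E_k}.
\]
The first factor on the right tends to infinity. So the positive ratios $\|z_{k,i}\|/E_k$ are unbounded along the steps with index $i$. This is impossible, because they are at most one.
\end{proof}

By Remark~\ref{r:hess}, the bound of Theorem~\ref{t:lower} is sharp for every $p$ within the class of rules that it covers. By Theorem~\ref{t:main}, it is also sharp for rules that use only first derivatives when $p\le2$.

\section{CONCLUSIONS}\label{s:con}

A poor Hessian approximation does not confine interpolated SQP to linear convergence. A scalar coefficient computed from past first derivatives gives every Q-order below $\min\{\varphi^{1/p},2^{1/(p+1)}\}$, and no deterministic choice of the coefficient can guarantee a Q-order above $2^{1/(p+1)}$.

For $p\ge3$, we have not determined the best Q-order attainable with first derivatives. For $p=3$, for example, it lies between $1.173$ and $1.190$. Our results are local and asymptotic, and they assume exact arithmetic. A version with bounded memory and a numerical study remain to be developed.

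\end{document}
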